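# How Much Can the Kelly Bettor Lose by Waiting? The Exact Worst Case for a Single I.I.D. Bet

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Kelly bettor divides wealth between cash and one gamble with i.i.d. returns $X(k)$ of positive mean, without leverage, short selling or transaction costs. Let $g_n^*$ be the optimal expected logarithmic growth per step when the bet is updated every $n$ steps. Hsieh, Barmish and Gubner proved that $g_n^*=g_1^*$ when $\theta=\mathbb E[1/(1+X(0))]\le1$. We determine the exact worst-case value of $g_1^*-g_n^*$ for every finite $\theta>1$ and every $n$. It is an explicit maximum over one scalar, and it never exceeds $(n-1)(\log\theta)^2/4$, with best possible constant. The same holds with $\theta$ replaced by $\mu=\mathbb E[1+X(0)]$, in which case an all-or-nothing bet attains the worst case. We also show that $\theta>1$ forces $g_n^*<g_1^*$ for every $n\ge2$, which proves the necessity conjectured by those authors. When both moments are prescribed and $n$ is fixed, we find the worst case to leading order as they decrease to one. Finally, we show that no quadratic bound of this kind holds with two risky assets.

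## I. INTRODUCTION

Kelly's criterion [1] asks a bettor to restore a fixed fraction of wealth at risk after every play. Hsieh, Barmish and Gubner [2] studied a bettor who does so only once in $n$ plays. Their Sufficiency Theorem says that the *loss from waiting*
$$e_n^*\doteq g_1^*-g_n^*$$
vanishes for all $n$ if the gamble is *sufficiently attractive*, meaning that
$$\theta\doteq\mathbb E\left[\frac1{1+X(0)}\right]\le1 .$$
Under this hypothesis the bettor stakes everything, so there is nothing to update. The theorem is silent about the games in which updating changes the position. This leads to three questions. How large can the loss be at a given $\theta>1$? Which games are worst? Must the loss be positive?

**Earlier Work:** The Sufficiency Theorem was extended to portfolios as the Dominant Asset Theorem in [3], and $e_n^*\ge0$ was proved in [4]. In [5], dominance was shown to be necessary for a single asset to be the optimal portfolio. That statement concerns the optimizer rather than equality of growth rates. The bounds in [6] treat arbitrary weights but retain the dominance hypothesis, and [7] adds transaction costs. Without dominance, Kuhn and Luenberger [8] found that the loss is small for moderate rebalancing intervals in a Black–Scholes market. Feng, Medo, Zhang and Zhang [9] derived small-return approximations for binary and lognormal returns. For an arbitrary distribution with $\theta>1$, Jensen's inequality gives $e_n^*\le\log\theta$. We know of no sharper distribution-free bound in the literature.

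**Results of This Paper:** Let $d(p\|q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}$, with zero-probability terms omitted. Define
$$\Phi_n(t)\doteq\max_{0\le p\le1}\left\{d\Big(p\,\Big\|\,\frac pt\Big)-\frac1n\,d\Big(p^n\,\Big\|\,\frac{p^n}{t^n}\Big)\right\}\quad\text{for }t>1,\tag{1}$$
and $\Phi_n(t)\doteq0$ for $t\le1$. Our main theorem says that, among the games of [2] with a given finite $\theta>1$, the supremum of $e_n^*$ is exactly $\Phi_n(\theta)$. Moreover,
$$e_n^*\le\Phi_n(\theta)\le\frac{n-1}{4}(\log^+\theta)^2,$$
where $\log^+\theta=\max\{0,\log\theta\}$. The Sufficiency Theorem is the case $\theta\le1$. For fixed $n$, a small violation of its hypothesis costs only a second-order amount, uniformly over all distributions.

Section II gives the formulation, Section III analyzes the extremal bets, and Section IV proves the main theorem. Section V establishes Conjecture 2 of [2], on necessity, and gives two-sided estimates when returns are bounded away from $-1$. Section VI treats transaction costs and portfolios. We neither address nor use Conjecture 1 of [2], on monotonicity in $n$.

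## II. PROBLEM FORMULATION

We adopt the setting of [2]. A game is *admissible* if its i.i.d. returns $X(k)$ have positive mean and the endpoints of their support satisfy
$$-1\le X_{\min}<0<X_{\max}<\infty .$$
Put $R\doteq1+X(0)$ and $R_n\doteq\prod_{k=0}^{n-1}(1+X(k))$. Then $\mu\doteq\mathbb E[R]>1$ and $\theta=\mathbb E[1/R]\in(0,\infty]$. The optimal growth is
$$g_n^*\doteq\max_{0\le K\le1}\frac1n\,\mathbb E[\log(1-K+KR_n)],$$
and $K_n^*$ denotes the maximizer.

The proofs use a larger class. A *payoff* is a nonnegative, nonconstant random variable $Y$ with finite mean. We write $Y_n$ for a product of $n$ independent copies of $Y$, and set
$$G(Y)\doteq\max_{0\le u\le1}\mathbb E[\log(1-u+uY)],\qquad \Delta_n(Y)\doteq G(Y)-\frac1nG(Y_n).$$
Thus $e_n^*=\Delta_n(R)$.

**Lemma 1:** *For a payoff $Y$, the maximizer $w(Y)$ defining $G(Y)$ exists and is unique. Furthermore:*

*(a) For $0<u<1$, the number $\mathbb E[Y/(1-u+uY)]-1$ has the same sign as $w(Y)-u$.*

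*(b) $w(Y)=0$ if and only if $\mathbb E[Y]\le1$, and $w(Y)=1$ if and only if $\mathbb E[1/Y]\le1$.*

*(c) The function $x\mapsto G(e^xY)$ is convex and has the continuous derivative $w(e^xY)$.*

**Proof:** The function $f(u)=\mathbb E[\log(1-u+uY)]$ is finite and strictly concave on $[0,1)$. It is continuous on $[0,1]$ if the value $f(1)=-\infty$ is allowed. On $(0,1)$,
$$f'(u)=\mathbb E\left[\frac{Y-1}{1-u+uY}\right]=\frac1{1-u}\left(\mathbb E\left[\frac{Y}{1-u+uY}\right]-1\right).$$
Monotone convergence gives $f'(0+)=\mathbb E[Y]-1$ and $f'(1-)=1-\mathbb E[1/Y]$. This proves everything except (c).

With $e^xY$ in place of $Y$, the expectation in (a) is continuous in $x$. Hence $\{x:w(e^xY)>u\}$ and $\{x:w(e^xY)<u\}$ are open for $0<u<1$, and $w(e^xY)$ is continuous. Next, $G(e^xY)$ is the maximum over $u$ of the convex functions $x\mapsto\mathbb E[\log(1-u+ue^xY)]$. The one attaining the maximum at $x_0$ has $u=w(e^{x_0}Y)$. Its derivative at $x_0$ equals $u$, by (a) if $0<u<1$ and trivially otherwise. So $w(e^xY)$ is a continuous subgradient of a convex function, and is therefore its derivative. $\square$

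If $\theta<\infty$, then $1/R$ is a payoff and $\log R$ is integrable. The identity $1-K+KR_n=R_n\big(K+(1-K)/R_n\big)$ gives $g_n^*=\mathbb E[\log R]+G(1/R_n)/n$. Consequently,
$$e_n^*=\Delta_n(R)=\Delta_n(1/R),\qquad K_n^*=w(R_n)=1-w(1/R_n).\tag{2}$$

We also use the following consequence of $x-\log(1+x)=x^2\int_0^1\frac{s\,ds}{1+sx}$:
$$\frac{x^2}{2\max\{1,1+x\}}\le x-\log(1+x)\le\frac{x^2}{2\min\{1,1+x\}},\qquad x>-1.\tag{3}$$

**Remarks:** Lemma 1 is standard. Parts (a) and (b) are the usual optimality conditions; see [10, Theorem 16.2.1] and [5]. A version of (c) appears in Honda and Takemura [11], who study the same functional for bandit problems.

## III. RESULTS FOR ALL-OR-NOTHING BETS

For $0<p<1<t$, the *all-or-nothing payoff* with parameters $(p,t)$ equals $t/p$ with probability $p$ and zero otherwise. Its mean is $t$. The even-money coin of [2] is the case $t=2p$. By Lemma 1(a), its optimal fraction is
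$$W(p,t)\doteq\frac{p(t-1)}{t-p},\qquad\text{so that}\qquad\frac{W(p,t)}{1-W(p,t)}=\frac{1-1/t}{1/p-1},\tag{4}$$
and its optimal growth is $d(p\|p/t)$. The function $W(\cdot,t)$ is an increasing bijection of $[0,1]$.

A product of $n$ copies is again all-or-nothing, with parameters $(p^n,t^n)$. Hence the expression in braces in (1), which we call $L_n(p,t)$, is the loss from waiting for this bet. Since $\frac{\partial}{\partial x}d(p\|pe^{-x})=W(p,e^x)$, we have, for $0\le p\le 1$,
$$L_n(p,t)=\int_0^{\log t}\Lambda(p,e^x)\,dx,\qquad\Lambda(p,t)\doteq W(p,t)-W(p^n,t^n).\tag{5}$$
Below, $S(z)\doteq1+z+\dots+z^{n-1}$.

**Lemma 2:** *Let $n\ge2$.*

*(a) For $t>1$, we have $0\le\Lambda(p,t)\le\frac{n-1}2\log t$, and $\Lambda(p,t)>0$ exactly when $0<p<1$.*

*(b) There is a nonincreasing function $\pi:(1,\infty)\to(0,1]$ such that $\Lambda(\cdot,t)$ is nondecreasing on $[0,\pi(t)]$ and nonincreasing on $[\pi(t),1]$.*

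**Proof:** Put $z=1/t$. From $1-W(p,t)=(1-p)/(1-pz)$ we obtain
$$\Lambda(p,t)=\frac{1-p^n}{1-p^nz^n}\left(1-\frac{S(pz)}{S(p)}\right).$$
This gives the assertions about the sign. The first factor is at most one. Because $1-z^j\le j\log t$ and the weights $p^j$ are nonincreasing in $j$, the second factor is at most
$$\frac{\sum_{j=0}^{n-1}jp^j}{\sum_{j=0}^{n-1}p^j}\,\log t\le\frac{n-1}2\log t .$$

For (b), differentiation gives
$$\frac{\partial\Lambda}{\partial p}=\frac{(1-z)\,N(p,z)}{(1-p^nz^n)^2},\qquad N(p,z)\doteq S(pz)^2-np^{n-1}S(z).$$
We claim that, for $0<p\le1$ and $0<z<1$, the inequality $N(p,z)>0$ is preserved when $p$ decreases or $z$ increases. The first assertion holds because
$$\frac{N(p,z)}{p^{n-1}}=z^{n-1}\left(\sum_{j=0}^{n-1}\cosh\Big(\big(j-\tfrac{n-1}2\big)\log(pz)\Big)\right)^2-nS(z)$$
is nonincreasing in $p$.

For the second, view $N$ as a polynomial in $z$. For $j\le n-1$, the coefficient of $z^j$ is $b_j-b_{n-1}$, where $b_j=(j+1)p^j$. All later coefficients are nonnegative. The ratios $b_{j+1}/b_j$ decrease, so $(b_j)$ is unimodal. Let $J$ be the first index with $b_J\ge b_{n-1}$. The coefficients of $N$ are then negative before $J$ and nonnegative from $J$ on. Hence $N(p,z)/z^J$ is nondecreasing in $z$, which proves the claim.

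Finally, $N(p,z)\to1$ as $p\to0$. The function $\pi(t)\doteq\sup\{p\in(0,1]:N(p,1/t)>0\}$ is therefore well defined, and by the claim it has the required properties. $\square$

## IV. THE EXACT WORST-CASE LOSS

**Theorem 1 (Sharp Sufficiency Theorem):** *Let $n\ge2$. Every admissible game satisfies*
$$e_n^*\le\Phi_n(\min\{\theta,\mu\})\le\frac{n-1}4\big(\log^+\min\{\theta,\mu\}\big)^2,\tag{6}$$
*and $e_n^*=0$ if $\theta\le1$. For every $t>1$, as the game ranges over the admissible ones,*
$$\sup\{e_n^*:\theta=t\}=\max\{e_n^*:\mu=t\}=\Phi_n(t).\tag{7}$$

The proof compares optimal fractions and then integrates. The following lemma shows that, among payoffs with a given mean and a given optimal fraction, the all-or-nothing payoff has the smallest optimal fraction after compounding.

**Lemma 3:** *Let $Y$ be a payoff with mean $t>1$, and define $p\in(0,1]$ by $w(Y)=W(p,t)$. Then, for every integer $n\ge1$ and real $c\ge1$,*
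$$w(cY_n)\ge W(p^n,ct^n).$$

**Proof:** If $p=1$, then $\mathbb E[1/Y]\le1$ by Lemma 1(b). Hence $\mathbb E[1/(cY_n)]\le1$, and both sides equal one.

Suppose now that $w\doteq w(Y)$ lies in $(0,1)$. Put
$$D\doteq1-w+wY,\qquad A\doteq\mathbb E\left[\frac{Y^2}{D^2}\right],\qquad B\doteq\mathbb E\left[\frac{Y}{D^2}\right].$$
Both integrands are bounded. By Lemma 1(a), $\mathbb E[Y/D]=1$, which can be written as $wA+(1-w)B=1$. Since $Y/D$ is nonconstant, $A>1$, and so $B<1$. The Cauchy–Schwarz inequality gives $1=(\mathbb E[Y/D])^2\le tB$. By (4),
$$\frac{1-B}{A-1}=\frac w{1-w}=\frac{1-1/t}{1/p-1},$$
so $B\ge1/t$ implies $A\le1/p$. It follows that
$$\frac{1-B^n}{A^n-1}=\frac w{1-w}\cdot\frac{S(B)}{S(A)}\ge\frac w{1-w}\cdot\frac{S(1/t)}{S(1/p)}=\frac{1-t^{-n}}{p^{-n}-1}.\tag{8}$$

Define $u\in(0,1)$ by $(1-u)B^n/c+uA^n=1$. Let $D_n$ be the product of the $n$ copies of $D$ corresponding to the factors of $Y_n$. By independence and the Cauchy–Schwarz inequality,
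$$1=\left(\mathbb E\left[\frac{Y_n}{D_n}\right]\right)^2\le\mathbb E\left[\frac{cY_n}{1-u+ucY_n}\right]\mathbb E\left[\frac{Y_n(1-u+ucY_n)}{cD_n^2}\right].$$
The last factor equals $(1-u)B^n/c+uA^n=1$. Lemma 1(a) therefore gives $w(cY_n)\ge u$. Finally, by $A\le1/p$ and (8),
$$\frac u{1-u}=\frac{1-1/c}{A^n-1}+\frac1c\cdot\frac{1-B^n}{A^n-1}\ge\frac{1-1/(ct^n)}{p^{-n}-1}.$$
By (4), this says that $u\ge W(p^n,ct^n)$. $\square$

**Proof of Theorem 1:** *Upper bound.* We show that $\Delta_n(Y)\le\Phi_n(t)$ for every payoff $Y$ with mean $t$. If $t\le1$, Lemma 1(b) gives $G(Y)=G(Y_n)=0$. With $Y=1/R$, this also settles the case $\theta\le1$.

Let $t>1$ and $Z\doteq Y/t$. Since $G(Z)=G(Z_n)=0$, Lemma 1(c) gives
$$\Delta_n(Y)=\int_0^{\log t}\big[w(e^xZ)-w(e^{nx}Z_n)\big]\,dx .$$
For $0<x\le\log t$, define $p(x)$ by $w(e^xZ)=W(p(x),e^x)$. Lemma 3 with $c=1$ yields
$$\Delta_n(Y)\le\int_0^{\log t}\Lambda(p(x),e^x)\,dx.\tag{9}$$
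For $x'\ge x$, apply Lemma 3 to $e^xZ$ with a single factor and $c=e^{x'-x}$. This gives $W(p(x'),e^{x'})\ge W(p(x),e^{x'})$. Hence $p(x)$ is nondecreasing, whereas the maximizer $\pi(e^x)$ of $\Lambda(\cdot,e^x)$ is nonincreasing. Put
$$p_0\doteq\sup_{0<y\le\log t}\min\{p(y),\pi(e^y)\}.$$
Fix $x$. The minimum above is at most $p(x)$ for $y\le x$, and at most $\pi(e^x)$ for $y\ge x$. Therefore
$$\min\{p(x),\pi(e^x)\}\le p_0\le\max\{p(x),\pi(e^x)\}.$$
So $p_0$ lies between $p(x)$ and the maximizer, and Lemma 2(b) gives $\Lambda(p(x),e^x)\le\Lambda(p_0,e^x)$. By (9) and (5),
$$\Delta_n(Y)\le L_n(p_0,t)\le\Phi_n(t).$$
Taking $Y=R$, and also $Y=1/R$ when $\theta<\infty$, proves the first inequality in (6). The second follows by inserting Lemma 2(a) in (5).

*Sharpness.* By Lemma 2(a), the maximum in (1) is attained at some $p\in(0,1)$. Let $Y$ be all-or-nothing with parameters $(p,t)$. The game $R=Y$ is admissible, with $\mu=t$ and $e_n^*=\Phi_n(t)$.

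For small $\eta>0$, put $Y^{(\eta)}\doteq(1-\eta/t)Y+\eta$ and $R\doteq1/Y^{(\eta)}$. Then $R$ takes one value below one and one above, and $\mathbb E[R]\ge(1-p)/\eta>1$. This game is admissible and has $\theta=t$. Both $\exp G(Y^{(\eta)})$ and $\exp G(Y^{(\eta)}_n)$ are maxima over $u\in[0,1]$ of finite products $\prod_i(1-u+uy_i(\eta))^{q_i}$ with fixed exponents $q_i>0$. These products are jointly continuous in $(u,\eta)$, including at $\eta=0$, and their maxima are at least one. By (2),
$$e_n^*=\Delta_n(Y^{(\eta)})\to\Delta_n(Y)=\Phi_n(t)\quad\text{as }\eta\to0.\qquad\square$$

**Remarks:** At a given $\theta$, the worst case is approached by lotteries, which either lose a fixed part of the stake or pay a very large prize. The upper bound uses only $\mu<\infty$, so it also covers unbounded returns.

For an illustration, suppose that daily returns have $\log\mu\le3\times10^{-4}$, which is about 7.6% over a 252-day year. Updating every 21 days instead of daily then costs less than 1.2 basis points of growth per year, whatever the volatility and the tails.

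Lemmas 2(a) and 3, together with (2), also limit the movement of the optimal fraction:
$$-\frac{n-1}2\log\mu\;\le\;K_n^*-K_1^*\;\le\;\frac{n-1}2\log^+\theta .$$

Two devices in the proof have classical relatives. The use of Cauchy–Schwarz with a product density resembles the Chapman–Robbins bound [12]. Replacing a monotone path by a constant is a simple instance of ironing in mechanism design [13].

## V. NECESSITY AND TWO-SIDED ESTIMATES

We now use both moments. For $1<\theta<\infty$, put
$$\alpha\doteq\log\mu,\quad\beta\doteq\log\theta,\quad\sigma\doteq\alpha+\beta,\quad H\doteq\frac{\alpha\beta}{\alpha+\beta},\quad C_n\doteq\frac{e^{n\sigma}-1}{n\sigma}.$$
For lognormal returns, the approximation in [9, Eq. (20)] can be rewritten as $e_n^*\approx(n-1)H^2/4$; see also [8]. The next theorem shows that this expression controls the loss for general distributions, with explicit error factors.

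**Theorem 2:** *Consider an admissible game with $1<\theta\le\infty$, and let $n\ge2$.*

*(a) We have $e_n^*>0$.*

*(b) If $X_{\min}>-1$ and $\kappa\doteq(1+X_{\max})/(1+X_{\min})$, then*
$$e_n^*\ge\kappa^{-(2n+1)}\,\frac{n-1}4H^2 .$$

*(c) If $\theta<\infty$, then*
$$e_n^*\le C_n\,\frac{n-1}4H^2 .$$

**Proof of (a) and (b):** By Lemma 1(b), $K\doteq K_1^*$ lies in $(0,1)$. The variables $\xi_k\doteq X(k)/(1+KX(k))$ are bounded and i.i.d. They have mean zero by optimality, and variance $v>0$. With $K'\doteq K_n^*$, define
$$T\doteq\frac{1-K'+K'R_n}{\prod_k(1+KX(k))}=K'\prod_k\big(1+(1-K)\xi_k\big)+(1-K')\prod_k(1-K\xi_k),$$
where $k$ runs from $0$ to $n-1$. Then $\mathbb E[T]=1$ and $ne_n^*=-\mathbb E[\log T]$.

Expand $T$ in products of distinct $\xi_k$, which are mutually orthogonal. With $\tau\doteq K'-K$, each $\xi_k$ has coefficient $\tau$, and each $\xi_j\xi_k$ has coefficient $K(1-K)+\tau(1-2K)$. Hence
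$$\operatorname{Var}T\ge nv\tau^2+\binom n2v^2\big(K(1-K)+\tau(1-2K)\big)^2\ge\binom n2\frac{\big(K(1-K)v\big)^2}{1+(n-1)v/2}.\tag{10}$$
The last step uses the Cauchy–Schwarz inequality and $|1-2K|\le1$. Thus $T$ is nonconstant, and the strict form of Jensen's inequality proves (a).

Under the hypothesis of (b), $0<T\le\kappa^n$. By (3),
$$ne_n^*=\mathbb E[T-1-\log T]\ge\frac{\operatorname{Var}T}{2\kappa^n}.\tag{11}$$
Write $X=X(0)$ and $\xi=\xi_0$. Since $\xi$ has mean zero and lies in $[X_{\min}/(1+X_{\min}),\,X_{\max}]$, we have
$$v\le\frac{|X_{\min}|X_{\max}}{1+X_{\min}}\le\kappa-1 .$$
Hence $1+(n-1)v/2\le\kappa^{n-1}$. Also,
$$\alpha\le\mu-1=\mathbb E[X-\xi]=K\,\mathbb E[\xi^2(1+KX)]\le\kappa Kv,$$
$$\beta\le\theta-1=\mathbb E\Big[\xi-\frac X{1+X}\Big]=(1-K)\,\mathbb E\Big[\xi^2\,\frac{1+KX}{1+X}\Big]\le\kappa(1-K)v .$$
Therefore $H=(1/\alpha+1/\beta)^{-1}\le\kappa K(1-K)v$. Substitution in (10) and (11) proves (b). $\square$

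For (c), we first bound the cost of skipping one update between two bets that have the same optimal fraction.

**Lemma 4:** *Let $Y,Y'$ be independent payoffs with integrable reciprocals and $w(Y)=w(Y')\in(0,1)$. Fix $s\in[0,1]$ and put*
$$Q(Y)\doteq(1-s)^2\big(\mathbb E[Y]-1\big)+s^2\big(\mathbb E[1/Y]-1\big).$$
*Then $G(YY')\ge G(Y)+G(Y')-\frac12Q(Y)Q(Y')$.*

**Proof:** Let $w$ be the common fraction. Put $\omega\doteq wY/(1-w+wY)$, and define $\omega'$ likewise. These variables are independent, lie in $(0,1)$, and have mean $w$ by Lemma 1(a). Direct calculation gives
$$\frac{1-w+wYY'}{(1-w+wY)(1-w+wY')}=\frac{\omega\omega'}w+\frac{(1-\omega)(1-\omega')}{1-w}=1+U,$$
where $U\doteq(\omega-w)(\omega'-w)/\big(w(1-w)\big)$ has mean zero.

Let $\rho(\omega)\doteq s^2/\omega+(1-s)^2/(1-\omega)$. The Cauchy–Schwarz inequality gives $\rho\ge1$. Hölder's inequality for four two-term sums gives
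$$\rho(\omega)\,\rho(\omega')\left(\frac{\omega\omega'}w+\frac{(1-\omega)(1-\omega')}{1-w}\right)\big(w+(1-w)\big)\ge\big(s+(1-s)\big)^4=1 .$$
Thus $\rho(\omega)\rho(\omega')\ge1/\min\{1,1+U\}$. Using the fraction $w$ for $YY'$, and then (3), we obtain
$$G(Y)+G(Y')-G(YY')\le\mathbb E[U-\log(1+U)]\le\tfrac12\,\mathbb E[U^2\rho(\omega)\rho(\omega')].$$
The last expectation factors by independence. To evaluate the factors, note that
$$\frac{(\omega-w)^2}{w(1-w)(1-\omega)}=Y-1-\frac{\omega-w}{w(1-w)},\qquad\frac{(\omega-w)^2}{w(1-w)\,\omega}=\frac1Y-1+\frac{\omega-w}{w(1-w)}.$$
Hence $\mathbb E[(\omega-w)^2\rho(\omega)]/\big(w(1-w)\big)=Q(Y)$, and similarly for $Y'$. $\square$

**Proof of Theorem 2(c):** A block of $k$ plays and a single play generally have different optimal fractions. We equalize them by moving a constant factor from one to the other, which leaves their product unchanged.

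Let $Z\doteq R/\mu$ and $s\doteq\alpha/\sigma$. For $0\le x\le\sigma$, put
$$\gamma_k(x)\doteq\frac1kG(e^{kx}Z_k),\qquad w_k(x)\doteq w(e^{kx}Z_k),\qquad\ell(x)\doteq(1-s)^2x+s^2(\sigma-x).$$
The payoff $e^{kx}Z_k$ has mean $e^{kx}$, and its reciprocal has mean $e^{k(\sigma-x)}$. By Lemma 1, $w_k$ is continuous, $w_k(0)=0$, $w_k(\sigma)=1$, and $0<w_k<1$ in between. Convexity of the exponential gives
$$0\le Q(e^{kx}Z_k)\le kC_k\,\ell(x).\tag{12}$$
Since $C_k=\int_0^1e^{k\sigma u}\,du$, Chebyshev's integral inequality gives $C_kC_1\le C_{k+1}\le C_n$ for $k<n$.

We prove by induction on $k\le n$ that
$$\gamma_k(x)\ge\gamma_1(x)-C_n\frac{k-1}4\ell(x)^2\qquad\text{for all }0<x<\sigma.\tag{13}$$
The case $k=1$ is trivial. Assume (13) for some $k<n$, fix $x$, and consider the segment
$$\{(y,z)\in[0,\sigma]^2:ky+z=(k+1)x\}.$$
At one endpoint, $y<x<z$ and either $y=0$ or $z=\sigma$, so $w_k(y)<w_1(z)$. At the other endpoint the inequality is reversed. Hence $w_k(y)=w_1(z)$ at some interior point of the segment, where $0<y,z<\sigma$.

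Apply Lemma 4 to $e^{ky}Z_k$ and an independent copy of $e^zZ$. With (12) and the induction hypothesis at $y$, this gives
$$(k+1)\gamma_{k+1}(x)\ge k\gamma_1(y)+\gamma_1(z)-\frac{C_n}4\Big[k(k-1)\ell(y)^2+2k\,\ell(y)\ell(z)\Big].$$
By convexity, $k\gamma_1(y)+\gamma_1(z)\ge(k+1)\gamma_1(x)$. Since $\ell$ is affine, the bracket equals
$$k(k+1)\ell(x)^2-\frac k{k+1}\big(\ell(y)-\ell(z)\big)^2,$$
which is at most $k(k+1)\ell(x)^2$. This proves (13) for $k+1$. To finish, take $k=n$ and $x=\alpha$, and note that $\gamma_k(\alpha)=g_k^*$ and $\ell(\alpha)=H$. $\square$

**Corollary 1:** *Fix $n\ge2$.*

*(a) An admissible game has $g_n^*=g_1^*$ if and only if $\theta\le1$.*

*(b) Among admissible games with prescribed $\theta,\mu>1$, the supremum of $e_n^*$ is $(1+o(1))(n-1)H^2/4$ as $\theta\mu\to1$, uniformly in the ratio $\alpha/\beta$.*

*(c) As $t\downarrow1$, we have $\Phi_n(t)\sim(n-1)(\log t)^2/4$. Hence the constant in (6) cannot be reduced.*

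**Proof:** Part (a) combines Theorems 1 and 2(a). The upper estimate in (b) follows from Theorem 2(c), since $C_n\to1$. For the lower estimate, let $R=\sqrt{\mu/\theta}\,e^{\pm h}$ with equal probabilities, where $h>0$ and $\cosh^2h=\theta\mu$. This game has the prescribed moments, and it is admissible because both exceed one. Since $\kappa=e^{2h}\to1$, Theorem 2(b) gives the estimate. For (c), take $\theta=t$ and $\alpha=\sqrt\beta$ in (b), so that $H\sim\log t$, and use Theorem 1. $\square$

**Remarks:** Conjecture 2 of [2] assumes that $g_n^*=g_1^*$ for all $n$. Corollary 1(a) shows that a single $n\ge2$ suffices. When $X_{\min}>-1$, we also have $C_n\le(\theta\mu)^n\le\kappa^n$. So, for games with $\theta>1$, the ratio of $e_n^*$ to $(n-1)H^2/4$ tends to one whenever $n\log\kappa\to0$, regardless of the shape of the distribution.

## VI. TRANSACTION COSTS AND PORTFOLIOS

In the cost model of [2], each update is charged a proportion $\varepsilon$ of the stake. The optimal growth becomes
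$$g_{n,\varepsilon}^*\doteq\max_{0\le K\le1/(1+\varepsilon)}\frac1n\,\mathbb E\big[\log\big(1+K(R_n-1-\varepsilon)\big)\big].$$
Theorem 1 supplies a waiting period whose guarantee depends only on the cost and one moment.

**Corollary 2:** *Consider an admissible game with $t\doteq\min\{\theta,\mu\}>1$. Let $\varepsilon>0$ and $c\doteq\log(1+\varepsilon)$. Then the choice $n=\lceil2\sqrt c/\log t\rceil$ gives*
$$g_{n,\varepsilon}^*\ge g_1^*-\sqrt c\,\log t .$$

**Proof:** For $K=K_n^*/(1+\varepsilon)$,
$$1+K(R_n-1-\varepsilon)=1-K_n^*+\frac{K_n^*R_n}{1+\varepsilon}\ge\frac{1-K_n^*+K_n^*R_n}{1+\varepsilon}.$$
By (6), $g_1^*-g_{n,\varepsilon}^*\le c/n+(n-1)(\log t)^2/4$. Each term is at most $\frac12\sqrt c\,\log t$. $\square$

The Sufficiency Theorem extends to portfolios [3], so one might expect the quadratic bound to extend as well. It does not. Consider assets with i.i.d. vectors of gross returns $R^{(i)}$, bounded above and away from zero, and define $g_n^*$ by optimizing over the unit simplex. For $t\ge1$, call asset $j$ *$t$-dominant* if $\mathbb E[R^{(i)}/R^{(j)}]\le t$ for all $i$. The case $t=1$ is the dominance of [3].

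**Theorem 3:** *If some asset is $t$-dominant, then $e_n^*\le\log t$. For each fixed $n\ge2$, there are markets with cash and two risky assets in which cash is $t$-dominant and*
$$e_n^*\ge\log t-O\big((t-1)^2\big)\quad\text{as }t\downarrow1 .$$

**Proof:** Jensen's inequality gives $g_1^*\le\mathbb E[\log R^{(j)}]+\log t$. Holding asset $j$ gives $g_n^*\ge\mathbb E[\log R^{(j)}]$. This proves the first assertion.

For the second, let the risky gross returns be $t(1\pm\zeta_k/2)$, where the $\zeta_k$ are independent fair signs. Cash is $t$-dominant. An equal split between the risky assets returns $t$ with certainty, so $g_1^*=\log t$.

By symmetry and concavity, the $n$-step bettor may also give the risky assets equal weights. Thus $ng_n^*=G(t^nZ)$, where
$$Z\doteq\tfrac12\prod_{k=0}^{n-1}(1+\zeta_k/2)+\tfrac12\prod_{k=0}^{n-1}(1-\zeta_k/2).$$
This variable has mean one, does not depend on $t$, and is nonconstant for $n\ge2$. For $t\le2$ we have $t^nZ\le3^n$, and (3) gives
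$$G(t^nZ)\le\max_{u}\left\{u(t^n-1)-\frac{u^2\operatorname{Var}Z}{2\cdot3^n}\right\}\le\frac{3^n(t^n-1)^2}{2\operatorname{Var}Z}.\qquad\square$$

## VII. CONCLUSION AND FUTURE WORK

For a single i.i.d. gamble without costs or leverage, we found the exact worst-case loss from waiting at every finite value of $\theta$ or of $\mu$, and for every waiting period. The Sufficiency Theorem of [2] describes the region where this loss is zero. Outside that region the loss is positive for every $n\ge2$, and at most quadratic in $\log\theta$. The quadratic bound fails once there are two risky assets.

Three problems are left open. With both moments prescribed, we have the worst case only to leading order, and we do not know whether $C_n$ in Theorem 2(c) can be replaced by one. Applying Theorem 1 to blocks bounds $g_m^*-g_n^*$ when $m$ divides $n$, but our argument does not identify the worst case for other pairs. Finally, the exact analogue of $\Phi_n$ for a given number of risky assets remains to be found.
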